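\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathcal{W}}

\title{\LARGE\bf A Short Proof of Exact Complexity Certification for Active-Set Methods in Convex Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear model predictive controller must solve a parameter-dependent quadratic program (QP) before every sampling deadline. Arnstr\"om and Axehill showed that the behavior of a primal active-set method on such QPs can be determined offline for all parameters at once. Their main theorem states that the iterates are affine in the parameter as soon as one constraint has left the working set. We give a short proof of this theorem. Every iterate satisfies the optimality conditions of the current subproblem up to a multiple of one known vector, as is seen by taking a convex combination of two linear equations. A blocked step therefore ends where a known line meets a hyperplane. The same observation gives the exact partition of the parameter space, both before and after the first removal, and it covers positive semi-definite Hessians, ties and steps of length zero. A small example illustrates the result.
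\end{abstract}

\section{Introduction}
In linear model predictive control (MPC), the control input is obtained from a quadratic program (QP) whose data depend affinely on the current state, i.e., from a multi-parametric QP (mpQP) \cite{explicit}. When the solution map is too large to store, a solver runs online, and its worst-case effort has to be known in advance.

Active-set methods \cite{nocedal}\cite{gi}\cite{daqp} are common choices for this task, although they can need exponentially many iterations \cite{klee}. For a given mpQP, the actual worst case can be found by dividing the parameter space according to the decisions of the solver. This was done for linear programs (LPs) in \cite{zeilinger}, for the dual method of Goldfarb and Idnani in \cite{cimini}, and for a primal method on strictly convex QPs in \cite{cdc}. Arnstr\"om and Axehill \cite{aa} brought these cases into one framework, which has since been used for execution-time analysis \cite{wcet} and for embedded flight control \cite{wikner}.

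The main theorem behind the framework \cite[Thm.~1]{aa} says that, along a fixed sequence of working sets, all iterates that follow the removal of a constraint are affine in the parameter. Its proof is an induction that rests on three lemmas and two corollaries. A projection identity is derived by block inversion of reduced Hessians, and is then used to collapse a product of updates of the search direction. The iterations before the first removal, which give rise to quadratic inequalities, need another corollary and two lemmas on surrogate step lengths.

The contribution of this paper is a proof that needs none of these steps. One elementary lemma places the iterate on a known line through the solution of the current subproblem, and the theorem follows by intersecting this line with a hyperplane. Two choices keep the argument short. First, the new iterate is measured from the subproblem solution and not from the old iterate, so no search direction, step length or affine map has to be propagated. Second, the initial gradient is treated in the same way as the normal of a removed constraint, so the iterations before the first removal need no analysis of their own.

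The equation in the lemma has classical roots. That the gradient stays in the span of the working-set normals and the last removed normal underlies Fletcher's method \cite{fletcher} and inertia-controlling methods \cite{gmsw}, see also \cite[Sec.~2]{fgw}. Its dual counterpart governs the partial steps in \cite{gi}, see \cite[Prop.~4.2]{ss}, and following a QP solution while a perturbation is driven to zero is the idea of parametric active-set methods \cite{best96}. We verify the equation directly for the algorithm of \cite{aa}, so neither these works nor equivalence results such as \cite{best84} are needed in the proofs. The certification method, and the insight that the parameter only scales the search direction after a removal, are due to \cite{cdc}\cite{aa}.

Section~\ref{sec:prelim} fixes the notation and states the algorithm. Section~\ref{sec:prop} proves the main theorem and Section~\ref{sec:cert} derives the partition of the parameter space, both for strictly convex problems. Section~\ref{sec:psd} extends the results to the semi-definite case, and Section~\ref{sec:ex} works through an example.

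\section{Preliminaries}
\label{sec:prelim}
We consider the mpQP
\begin{equation}
\label{eq:mpqp}
\begin{aligned}
&\underset{x\in\mathbb{R}^n}{\text{minimize}} && \tfrac12 x^THx+f(\theta)^Tx\\
&\text{subject to} && Ax\le b(\theta),
\end{aligned}
\end{equation}
where $H\succeq0$, $A\in\mathbb{R}^{m\times n}$, and $f$ and $b$ are affine functions of a parameter $\theta$ in a polyhedron $\Theta_0\subseteq\mathbb{R}^p$. The $i$th row of $A$ is $a_i^T$, and $[\cdot]_i$ is the component of a vector that belongs to constraint $i$.

In iteration $k$ the algorithm holds a feasible iterate $x_k$, with slack $s_k\triangleq b(\theta)-Ax_k$, and a \emph{working set} $\W_k$ of constraints whose slack is zero. The corresponding rows of $A$ and $b$ form $A_k$ and $b_k$. We call $\W_k$ \emph{regular} if $A_k$ has full row rank and $H$ is positive definite on $\ker A_k$.

\subsection{The equality constrained subproblem}
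Minimizing the objective subject to $A_kx=b_k(\theta)$ leads to the KKT system
\begin{equation}
\label{eq:kkt}
Hx_k^*+f(\theta)+A_k^T\lambda_k=0,\qquad A_kx_k^*=b_k(\theta).
\end{equation}
If $\W_k$ is regular, the matrix $\left(\begin{smallmatrix}H&A_k^T\\A_k&0\end{smallmatrix}\right)$ of this system is nonsingular. Indeed, $Hu+A_k^T\mu=0$ and $A_ku=0$ give $u^THu=0$, so $u=0$ and then $\mu=0$. Hence the \emph{constrained stationary point} $x_k^*$, its multiplier $\lambda_k$ and its slack $s_k^*\triangleq b(\theta)-Ax_k^*$ are affine in $\theta$. We write $H_k^*$ for the leading $n\times n$ block of the inverse matrix, which depends only on $\W_k$.

\subsection{The primal active-set algorithm}
Algorithm~\ref{alg:as} is the method studied in \cite{aa}, with ties resolved in favor of the smallest index. It starts from a fixed regular working set $\W_0$ and a point $x_0$ that is affine in $\theta$. For each $\theta\in\Theta_0$, this point is assumed to be feasible, with zero slack on $\W_0$.

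\begin{algorithm}[t]
\caption{Primal active-set method}
\label{alg:as}
\begin{algorithmic}[1]
\Require $x_0$, $\W_0$, tolerance $\epsilon_d\ge0$
\For{$k=0,1,2,\dots$}
\State Compute $x_k^*$, $\lambda_k$ and $s_k^*$ from \eqref{eq:kkt}
\If{$s_k^*\ge0$}
\If{$\lambda_k\ge-\epsilon_d$} \Return $x_k^*,\lambda_k,\W_k$
\EndIf
\State $l\gets\operatorname{argmin}_{i\in\W_k}[\lambda_k]_i$
\State $x_{k+1}\gets x_k^*$;\quad $\W_{k+1}\gets\W_k\setminus\{l\}$
\Else
\State $j\gets$ minimizing index in \eqref{eq:ratio}
\State $x_{k+1}\gets(1-\alpha_k)x_k+\alpha_kx_k^*$
\State $\W_{k+1}\gets\W_k\cup\{j\}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

When $x_k^*$ is infeasible, the algorithm moves toward it as far as feasibility allows. The step length is
\begin{equation}
\label{eq:ratio}
\alpha_k=\min_{i:\,[s_k^*]_i<0}\ \frac{[s_k]_i}{[s_k]_i-[s_k^*]_i}\ \in[0,1).
\end{equation}
The added row is independent of the rows of $A_k$, because $a_j^T(x_k^*-x_k)>0$ while $A_k(x_k^*-x_k)=0$. Until Section~\ref{sec:psd} we take $H\succ0$, so that all working sets are regular.

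Given a sequence $\W_0,\dots,\W_k$, the \emph{region} $\Theta_k$ is the set of parameters for which the algorithm produces this sequence. The words \emph{constant} and \emph{affine} refer to the dependence on $\theta$ within a region.

\section{Properties of the iterates}
\label{sec:prop}

\subsection{A perturbed KKT system}
Define
\begin{equation}
\label{eq:v}
v_k\triangleq
\begin{cases}
Hx_0+f(\theta), &\text{if no removal precedes iteration }k,\\
a_l, &\text{if $l$ was the last index removed.}
\end{cases}
\end{equation}
The iterate satisfies the first equation in \eqref{eq:kkt} up to a multiple of this vector.

\begin{lemma}
\label{lem:inv}
For every $\theta$ and every iteration $k$, there are a vector $\mu_k$ and a scalar $t_k>0$ such that
\begin{equation}
\label{eq:inv}
Hx_k+f(\theta)+A_k^T\mu_k=t_kv_k.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $k=0$, take $\mu_0=0$ and $t_0=1$.

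If iteration $k$ removes $l$, then $x_{k+1}=x_k^*$. Moving the term $[\lambda_k]_la_l$ in \eqref{eq:kkt} to the right-hand side gives the claim for $k+1$, with $t_{k+1}=-[\lambda_k]_l>0$.

If iteration $k$ adds a constraint, then $1-\alpha_k$ times \eqref{eq:inv} plus $\alpha_k$ times the first equation in \eqref{eq:kkt} gives the claim for $k+1$, with $t_{k+1}=(1-\alpha_k)t_k>0$ and a zero multiplier for the new row.
\end{IEEEproof}

Since also $A_kx_k=b_k(\theta)$, the pair $(x_k-x_k^*,\,\mu_k-\lambda_k)$ solves the KKT system with right-hand side $(t_kv_k,0)$. Thus
\begin{equation}
\label{eq:line}
x_k=x_k^*+t_kd_k,\qquad d_k\triangleq H_k^*v_k.
\end{equation}
By \eqref{eq:v}, \emph{$d_k$ is affine before the first removal and constant after it.} We will never need to know how $t_k$ depends on $\theta$.

\subsection{Affine dependence on the parameter}
We can now prove the main theorem of \cite{aa}.

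\begin{theorem}
\label{thm:affine}
Let $\Theta_k$ be a region whose working-set sequence contains a removal. Then there are $F_k\in\mathbb{R}^{n\times p}$ and $G_k\in\mathbb{R}^n$ such that $x_k=F_k\theta+G_k$ for all $\theta\in\Theta_k$.
\end{theorem}
\begin{IEEEproof}
We show that every iteration from the first removal onward produces an affine iterate. If iteration $k$ removes a constraint, then $x_{k+1}=x_k^*$, which is affine. If it adds constraint $j$, then \eqref{eq:line} gives $x_{k+1}=x_k^*+\tau d_k$ for some scalar $\tau$. The slack of $j$ vanishes at this point, so $\tau a_j^Td_k=[s_k^*]_j<0$. Hence $a_j^Td_k\ne0$ and
\begin{equation}
\label{eq:closed}
x_{k+1}=x_k^*+\frac{[s_k^*]_j}{a_j^Td_k}\,d_k.
\end{equation}
Here $x_k^*$ and $s_k^*$ are affine, and $d_k$ is constant after a removal. So $x_{k+1}$ is affine.
\end{IEEEproof}

\begin{remark}
Formula \eqref{eq:closed} is not a recursion. After a removal, it depends on the earlier iterations only through $\W_k$ and the last removed index. It also holds before the first removal, where it expresses each component of $x_{k+1}$ as a polynomial of degree at most two divided by an affine function.
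\end{remark}

\section{Certification of the algorithm}
\label{sec:cert}
Following \cite{aa}, we split each region $\Theta_k$ according to the decision made in iteration $k$. The algorithm either stops, removes a constraint or adds one.

\subsection{Stopping and removing constraints}
These two decisions can be read off from Algorithm~\ref{alg:as}. It stops exactly when
\begin{equation}
\label{eq:stop}
s_k^*\ge0,\qquad\lambda_k\ge-\epsilon_d,
\end{equation}
and it removes $l\in\W_k$ exactly when
\begin{equation}
\label{eq:remove}
s_k^*\ge0,\quad[\lambda_k]_l<-\epsilon_d,\quad[\lambda_k]_l\le[\lambda_k]_i\ \ \forall i\in\W_k,
\end{equation}
where the last inequality is strict for $i<l$. All of these inequalities are affine.

\subsection{Adding constraints}
Instead of comparing step lengths, we ask whether the point in \eqref{eq:closed} is feasible. Let
\begin{equation}
\label{eq:c}
\delta_k\triangleq Ad_k,\qquad
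c_k^{j,i}\triangleq[\delta_k]_i[s_k^*]_j-[\delta_k]_j[s_k^*]_i.
\end{equation}

\begin{lemma}
\label{lem:add}
Iteration $k$ adds constraint $j$ if and only if
\begin{subequations}
\label{eq:add}
\begin{align}
[s_k^*]_j&<0,\label{eq:add-a}\\
c_k^{j,i}&\ge0\quad\text{for all }i,\label{eq:add-b}\\
c_k^{j,i}&>0\quad\text{for all $i<j$ with }[\delta_k]_i<0.\label{eq:add-c}
\end{align}
\end{subequations}
\end{lemma}
\begin{IEEEproof}
Condition \eqref{eq:add-a} is necessary, so assume it. By \eqref{eq:line}, $0\le[s_k]_j=[s_k^*]_j-t_k[\delta_k]_j$, which forces $[\delta_k]_j<0$. The segment from $x_k$ to $x_k^*$ thus leaves the half-space of constraint $j$ at $y=x_k^*+\tau d_k$, where $\tau=[s_k^*]_j/[\delta_k]_j>0$. The slack of constraint $i$ at $y$ is
\begin{equation*}
[s_k^*]_i-\tau[\delta_k]_i=c_k^{j,i}\big/\big|[\delta_k]_j\big|.
\end{equation*}
The index $j$ attains the minimum in \eqref{eq:ratio} exactly when the segment has left no other half-space before $y$, i.e., when $y$ is feasible. This is \eqref{eq:add-b}. In that case, $i$ also attains the minimum exactly when its slack at $y$ is zero and $[s_k^*]_i<0$, i.e., when $c_k^{j,i}=0$ and $[\delta_k]_i<0$. So \eqref{eq:add-c} says that $j$ is the smallest minimizer.
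\end{IEEEproof}

\begin{remark}
With $\sigma_k\triangleq A(x_k^*-x_k)$, equation \eqref{eq:line} gives $[\sigma_k]_j[s_k]_i-[\sigma_k]_i[s_k]_j=t_kc_k^{j,i}$. Hence $c_k^{j,i}>0$ is the cross-multiplied comparison of step lengths that is made explicit, in two separate cases, in \cite[Sec.~IV-B]{aa}. Condition \eqref{eq:add-c} serves only to resolve ties.
\end{remark}

\subsection{The resulting partition}
The certification method starts from $\Theta_0$, splits every unfinished region by \eqref{eq:stop}, \eqref{eq:remove} and \eqref{eq:add}, discards the empty parts and repeats.

\begin{theorem}
\label{thm:cert}
After $k$ rounds, this method gives a finite partition of $\Theta_0$ in which two parameters share a part exactly when the algorithm makes the same decisions for both during its first $k$ iterations. The parts are described by inequalities of degree at most two in $\theta$, and only additions that precede the first removal can contribute inequalities that are not affine. If the algorithm terminates for every $\theta\in\Theta_0$, then so does the method, and its number of rounds is the worst-case number of iterations.
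\end{theorem}
\begin{IEEEproof}
The first claim holds because \eqref{eq:stop}, \eqref{eq:remove} and \eqref{eq:add} characterize the finitely many possible decisions. The second follows from \eqref{eq:c}, since $s_k^*$, $\lambda_k$ and $\delta_k$ are affine, and $\delta_k$ is constant after a removal.

For the last claim, it suffices to bound the length of a terminating run independently of $\theta$. The run after a removal in iteration $k$ is determined by $\W_k$ and $\theta$, because it continues from $x_k^*$. Two removals from the same working set would therefore make the run periodic. A terminating run thus has at most $2^m$ removals. It also has at most $n$ consecutive additions, since the rows of $A_k$ stay independent.
\end{IEEEproof}

\subsection{Special cases}
The two conditions given in \cite[Sec.~IV-C]{aa} for a polyhedral partition follow directly. Here a polyhedron may have both strict and nonstrict inequalities.

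\begin{corollary}
\label{cor:poly}
All parts in Theorem~\ref{thm:cert} are polyhedra if (i) $x_0=x_0^*$ on $\Theta_0$, or (ii) $x_0$ and $b$ do not depend on $\theta$ and no ties occur in \eqref{eq:ratio} before the first removal. If ties are allowed in (ii), all inequalities are still affine.
\end{corollary}
\begin{IEEEproof}
In case (i), iteration $0$ stops or removes a constraint. From then on $\delta_k$ is constant, so \eqref{eq:add} is a fixed list of affine inequalities.

In case (ii), consider an iteration before the first removal. By \eqref{eq:kkt} and \eqref{eq:v}, the point $x=x_k^*+d_k$ solves $Hx+A_k^T\mu=Hx_0$, $A_kx=b_k$ for some $\mu$. It is therefore constant, and so is its slack $s_k^*-\delta_k$. Replacing $s_k^*$ by $s_k^*-\delta_k$ in \eqref{eq:c} leaves $c_k^{j,i}$ unchanged, so $c_k^{j,i}$ is affine. Without ties, \eqref{eq:add-c} can be dropped.
\end{IEEEproof}

\section{Extension to semi-definite Hessians}
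\label{sec:psd}
Now let $H\succeq0$. As in \cite[Sec.~V]{aa}, $\W_0$ is still regular. An addition preserves regularity, since it shrinks $\ker A_k$, but a removal need not.

\subsection{The singular iteration}
Suppose that removing $l$ from a regular $\W_{k-1}$ leaves a working set $\W_k$ that is not regular. Since $u^THu=0$ is equivalent to $Hu=0$, the subspace $N=\ker H\cap\ker A_k$ is nonzero. Regularity of $\W_{k-1}$ makes $u\mapsto a_l^Tu$ injective on $N$. So $N$ is a line, spanned by the unique constant vector $d_k$ with
\begin{equation}
\label{eq:null}
Hd_k=0,\qquad A_kd_k=0,\qquad a_l^Td_k=1.
\end{equation}
In such an iteration, \eqref{eq:null} replaces \eqref{eq:line} as the definition of $d_k$, and again $\delta_k\triangleq Ad_k$.

The algorithm moves from $x_k=x_{k-1}^*$ along $-d_k$. By \eqref{eq:kkt} for iteration $k-1$, the objective has the fixed slope $[\lambda_{k-1}]_l<0$ on this ray. If $\delta_k\ge0$, the whole ray is feasible, and the algorithm stops and reports that the problem is unbounded. Otherwise it adds the smallest index $j$ that minimizes $-[s_k]_i/[\delta_k]_i$ over $\{i:[\delta_k]_i<0\}$, and sets
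\begin{equation}
\label{eq:sing}
x_{k+1}=x_k+\frac{[s_k]_j}{[\delta_k]_j}\,d_k.
\end{equation}
Since $a_j^Td_k\ne0$, the new row is independent of those of $A_k$, and $N\cap\ker A_{k+1}=\{0\}$. Thus $\W_{k+1}$ is regular, and every singular iteration is of the kind just described.

\subsection{Extending the proofs}
\begin{proposition}
With the singular iteration included, Lemma~\ref{lem:inv}, Theorems~\ref{thm:affine} and~\ref{thm:cert}, and Corollary~\ref{cor:poly} hold for $H\succeq0$.
\end{proposition}
\begin{IEEEproof}
A singular iteration has $Hx_{k+1}=Hx_k$, so it preserves \eqref{eq:inv}, with $t_{k+1}=t_k$ and a zero multiplier for the new row. This extends Lemma~\ref{lem:inv}. The analysis of a regular iteration used only that lemma and the regularity of $\W_k$, and is unchanged.

In a singular iteration, $x_k=x_{k-1}^*$ and $s_k$ are affine, while $d_k$ and $\delta_k$ are constant. So \eqref{eq:sing} is affine. Moreover, either the problem is unbounded on the whole region, or $j$ is chosen by comparing a fixed family of affine functions, which splits the region by affine inequalities.
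\end{IEEEproof}

\subsection{Dual methods and linear programs}
For $H\succ0$, the dual of \eqref{eq:mpqp} is
\begin{equation*}
\underset{\lambda\ge0}{\text{minimize}}\ \ \tfrac12\lambda^TAH^{-1}A^T\lambda+\big(AH^{-1}f(\theta)+b(\theta)\big)^T\lambda.
\end{equation*}
This is a semi-definite mpQP with constant constraints. By Corollary~\ref{cor:poly}, only affine inequalities arise from any constant feasible starting point with a regular working set. The start used in \cite{gi}\cite{cimini}, which is $\lambda=0$ with all bounds in the working set, falls under case~(i).

For an LP, $H=0$, and a regular $\W_0$ consists of $n$ independent constraints. Then $x_0=x_0^*$ is a vertex, each removal together with the following singular iteration is a simplex pivot, and case~(i) applies again.

\section{Numerical example}
\label{sec:ex}
The following example can be checked by hand. Let $H=I$, $f(\theta)=-(8,\theta_1)^T$ and
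\begin{equation*}
A=\begin{pmatrix}0&1\\1&1\\1&0\end{pmatrix},\quad
b(\theta)=\begin{pmatrix}1\\\theta_2\\4\end{pmatrix},\quad
\Theta_0=[2,4]\times[3,4],
\end{equation*}
with $x_0=0$, $\W_0=\emptyset$ and $\epsilon_d=0$. Then $x_0^*=-d_0=(8,\theta_1)^T$, and \eqref{eq:c} gives
\begin{equation*}
q(\theta)\triangleq c_0^{1,2}=\theta_1(\theta_2-1)-8,
\end{equation*}
as well as $c_0^{1,3}=4\theta_1-8\ge0$ and $c_0^{2,3}=32+4\theta_1-8\theta_2>0$. Constraint~1 is thus added where $q\ge0$, and constraint~2 elsewhere. In the first case $x_1=(8/\theta_1,1)^T$. So Theorem~\ref{thm:affine} fails without a removal, and quadratic boundaries do occur in Theorem~\ref{thm:cert}.

Where $q\ge0$, the algorithm next adds constraint~2 and then removes constraint~1, whose multiplier is $\theta_1+\theta_2-10<0$. In iteration~3,
\begin{equation*}
x_3^*=\frac12\begin{pmatrix}8-\theta_1+\theta_2\\\theta_1+\theta_2-8\end{pmatrix},\qquad
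d_3=\frac12\begin{pmatrix}-1\\1\end{pmatrix}.
\end{equation*}
If $\theta_1<\theta_2$, constraint~3 blocks the step. The step length $\alpha_3=(10-2\theta_2)/(10-\theta_1-\theta_2)$ is not affine, but \eqref{eq:closed} bypasses it and gives $x_4=x_3^*+(\theta_2-\theta_1)d_3=(4,\theta_2-4)^T$. Table~\ref{tab:ex} lists the final partition. All four parts are nonempty, so the worst case is five iterations.

\begin{table}[t]
\centering
\caption{Final partition in the example. An addition of constraint $j$ is written $+j$ and a removal $-j$.}
\label{tab:ex}
\begin{tabular}{c|l|c}
Parameters & Working-set changes & Iterations\\\hline
$q<0,\ \theta_1\ge\theta_2$ & $+2$ & 2\\
$q<0,\ \theta_1<\theta_2$ & $+2,\ +3$ & 3\\
$q\ge0,\ \theta_1\ge\theta_2$ & $+1,\ +2,\ -1$ & 4\\
$q\ge0,\ \theta_1<\theta_2$ & $+1,\ +2,\ -1,\ +3$ & 5
\end{tabular}
\end{table}

\section{Conclusion and future work}
We have derived the affine structure of the iterates, and the exact partition of Arnstr\"om and Axehill, from a single perturbed KKT equation. The argument is the same before and after the first removal, and it needs no nondegeneracy assumption.

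After a removal, the inequalities that split a region depend only on the working set and the last removed index. They can therefore be shared between branches of the certification. How much time this saves on large MPC problems remains to be tested.

\end{document}
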